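# Time-Minimizing Load Redistribution on a Fully Connected One-Port Machine: Optimal to Within One Message Start-Up

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haglin and Ford sought the fastest way to redistribute identical work items among processors, and minimized the number of messages as a substitute for time. We minimize the time itself. The machine is fully connected, a processor handles one message at a time, a message of $x$ items takes time $\alpha+\beta x$, and any processor may send items that it holds. Let $\mu$ be the permitted final load and $\ell_{\max}$ the largest initial load.

If $\ell_{\max}\le2\mu$, we find an exactly optimal schedule in which no processor handles more than two messages. If $\ell_{\max}>2\mu$, the optimal time lies between
$$L=\beta(\ell_{\max}-\mu)+\alpha\lceil\log_2(\ell_{\max}/\mu)\rceil$$
and $L+\alpha$, whatever the other loads are. The schedules are found in $O(N\log N)$ operations for $N$ unbalanced processors. Unless $\mathcal P=\mathcal{NP}$, neither the threshold $2\mu$ nor the additive error $\alpha$ can be improved, already for $\beta=0$. These schedules may move more data than a direct plan. When $\mu$ is the average load and $\ell_{\max}\le 2\mu$, we also determine, within a constant factor, the least data movement possible with $r\ge6$ messages per processor.

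**Key Words:** Load Balancing, Data Redistribution, Communication Scheduling, One-Port Model

**Category:** C.1.2, F.2.2, G.2.1

## 1 Introduction

The *time minimizing load redistribution problem* arises when a parallel computation stops to even out its workload. Some processors hold too many work items and others too few, and the computation cannot resume until the last transfer ends. All loads are known, and we want the shortest schedule of transfers.

Haglin and Ford [9] set out with this aim. They allowed only transfers from overloaded to underloaded processors, and counted the messages. The resulting *message minimizing load redistribution problem* (MMLRP) is $\mathcal{NP}$-hard, and is now known to be hard to approximate [4, 5]. But messages between different processors can travel together, so their number says little about the elapsed time. A processor with many small recipients pays for a message start-up for each of them in turn.

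Identical items offer a way around this. A processor can give away its own items before their replacements arrive, so load can be shifted along a chain of any length in two steps. The difficulty is that shifting occupies the intermediate processors, who have imbalances of their own to correct. We show that the work can always be arranged so that this causes almost no delay.

If no processor starts with more than twice the permitted load, we obtain the exact optimum (Theorem 7). This is the situation of the weather forecasting application in [9]. For heavier loads, balancing the whole machine takes at most one start-up longer than scattering its single largest load over empty processors (Theorem 10). Deciding whether that last start-up is needed is $\mathcal{NP}$-hard (Theorem 4).

[Section 2] defines the model and reviews earlier work, [Section 3] proves the hardness result and the exact solution, [Section 4] treats heavy loads, [Section 5] studies the amount of data moved, [Section 6] returns to the application, and [Section 7] concludes.

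## 2 Definitions

Each processor $v$ starts with an integer *load* $\ell_v\ge0$. We are given a positive integer $\mu$, at least the average load, and every processor must finish with at most $\mu$ items. In [9], $\mu$ is the ceiling of the average.

The *imbalance* of $v$ is $\delta_v=\ell_v-\mu$. A processor with $\delta_v>0$ is a *source* with *supply* $\delta_v$. One with $\delta_v<0$ is a *destination* with *capacity* $-\delta_v$. Sources and destinations are *sites*. We write the supplies as $s_1\ge\dots\ge s_n$ and the capacities as $d_1\ge\dots\ge d_m$, assume $n\ge1$, and put $N=n+m$. An instance is *exact* if $\sum s_i=\sum d_j$, and *moderate* if $\ell_{\max}\le2\mu$.

We use the standard half-duplex one-port model with linear costs (cf. [7]). There are constants $\alpha>0$ and $\beta\ge0$, and a *schedule* is a finite set of timed messages obeying these rules:

- Any processor may send to any other. A message of $x\ge1$ items occupies both for time $\alpha+\beta x$.
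- A processor takes part in one message at a time.
- The sender must hold the items when the message starts. The receiver obtains them when it ends.

The least length of a schedule that leaves all loads at most $\mu$ is denoted $T^*$. The *traffic* of a processor is the number of items it sends plus the number it receives. Logarithms are binary, and running times count arithmetic operations.

### 2.1 The Transportation Problem

A solution of the MMLRP, which we call a *direct plan*, sends each supply straight to destinations. Minimizing its number of messages is the pure fixed charge transportation problem with unit costs. For exact instances it is also known as the minimum common integer partition problem. It is APX-hard [4] and can be approximated within $6/5+\varepsilon$ [14]; see also Chen, Li and Liang [5]. Beaumont et al. [3] and Bals et al. [2] bound or minimize the number of messages per site on one side of a direct plan.

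Earlier work on time treats other cases or gives looser guarantees. Bader and JáJá [1] redistribute arbitrary loads by direct messages. Renard, Robert and Vivien [12] optimize redistribution on rings, with costs proportional to message size. Scattering from one processor by repeated halving is classical [7], and Träff [15] extends it to unequal pieces. Sanders and Solis-Oba [13] show that forwarding speeds up half-duplex communication when each item has a prescribed destination. We know of no earlier result that determines the redistribution time for arbitrary loads in the present model to within a constant number of start-ups.

### 2.2 Observations

Spare capacity can be removed by padding.

**Proposition 1.** *Suppose dummy items are added to some destinations. A schedule for the padded instance gives a schedule for the original one that is no longer and uses no additional messages.*

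Run the schedule, leave the dummies out of the messages, and drop any message that becomes empty. □

Forwarding is of no use for the objective of [9].

**Proposition 2.** *For an exact instance, no schedule has fewer messages than an optimal direct plan.*

Consider a connected component of the graph of messages, containing $k\ge1$ sites. It has at least $k-1$ messages, and its imbalances sum to zero. By [9, Lemma 5], a direct plan balances it with at most $k-1$ messages. □

The usual lower bound for scattering remains valid here. Put $f(x)=0$ for $x\le\mu$, and
$$f(x)=\beta(x-\mu)+\alpha\lceil\log(x/\mu)\rceil\qquad\text{for }x>\mu .$$

**Proposition 3.** $T^*\ge f(\ell_{\max})$.

*Proof.* Fix a schedule, and give the items identities. We claim that if $x$ marked items are at one processor at time $t$, the schedule does not end before $t+f(x)$. We use induction on the number of messages starting at time $t$ or later.

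Assume $x>\mu$. Some marked items must leave. Let the first message that takes any of them take $y$. It ends no earlier than $t+\alpha+\beta y$, and then one of its two processors holds $z=\max(y,x-y)$ marked items. Since $z\ge x/2$,
$$f(z)\ge\beta(z-\mu)+\alpha\big(\lceil\log(x/\mu)\rceil-1\big).$$
This includes the case $z\le\mu$, where the right side is at most zero. As $y+z\ge x$, we get $\alpha+\beta y+f(z)\ge f(x)$, and the claim follows. □

## 3 Theoretical Results

### 3.1 $\mathcal{NP}$-hardness

We first show the limit of what an efficient algorithm can do.

**Theorem 4.** *Fix $\varepsilon>0$ and let $\beta=0$. Among exact instances with $\ell_{\max}\le(2+\varepsilon)\mu$, it is strongly $\mathcal{NP}$-hard to distinguish $T^*=2\alpha$ from $T^*\ge3\alpha$.*

*Proof.* We reduce from 3-PARTITION, which is strongly $\mathcal{NP}$-complete [8]. We are given $3q$ integers strictly between $B/4$ and $B/2$, with sum $qB$, and must split them into $q$ groups of sum $B$. We may assume that $B$ is even.

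Let $k=\lceil2/\varepsilon\rceil$, $Q=2qB$ and $2\mu=kQ+B$. Append $kq$ copies of $Q$, and call the resulting list $a_1,\dots,a_n$. Then $a_i\le\varepsilon\mu$ and $\sum a_i=2q\mu$. A group of sum $2\mu$ must contain exactly $k$ copies of $Q$. So the answer is *yes* if and only if the $a_i$ split into $q$ groups of sum $2\mu$.

The instance has $n$ sources with loads $2\mu+a_i$, and $n+2q$ empty processors. It is exact, and $T^*\ge2\alpha$ by Proposition 3.

Suppose the answer is *yes*. Take a group, say $a_1,\dots,a_g$, with partial sums $A_0=0,\dots,A_g=2\mu$. In the first round, source $i$ sends $A_i$ items to an empty *partner* and keeps $2\mu-A_{i-1}$. In the second round, the following pairs equalize their loads:

- source $1$ and an unused empty processor;
- partner $i$ and source $i+1$, for $1\le i<g$;
- partner $g$ and another unused empty processor.

Each pair holds $2\mu$ items. Hence $T^*=2\alpha$.

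Conversely, take a schedule shorter than $3\alpha$. Its messages start in $[0,\alpha)$ or in $[\alpha,2\alpha)$, and each processor has at most one message in each of these two rounds. After the first round no load exceeds $2\mu$, since all final loads equal $\mu$. So in that round every source has an empty partner. The other $2q$ processors stay empty, and each must receive $\mu$ items in the second round.

Regard each source and its partner as one vertex, and join these vertices by the second-round messages between them. A component with $g$ vertices uses at least $2(g-1)$ of its $2g$ processors for such messages. It therefore feeds at most two of the $2q$ empty processors. The sum of its $a_i$ is positive and equals $\mu$ times the number it feeds, so it is $\mu$ or $2\mu$. The components of sum $\mu$ are even in number. Pairing them gives the required groups. □

Thus, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm guarantees a length less than $T^*+\alpha$ on all instances.

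### 3.2 Upper Bound

Arrange the sites of an exact instance in a line. The flow between positions $i$ and $i+1$ must be the sum $C_i$ of the first $i$ imbalances, so site $i$ has traffic $|C_{i-1}|+|C_i|$. Ordering numbers to keep each partial sum small is a familiar task (cf. the stock size problem [10]). Here we need to bound two consecutive partial sums together, with no loss at all.

**Lemma 5. (Ordering)** *Nonzero integers of absolute value at most $\Delta$ and with sum zero can be ordered in linear time so that their partial sums $C_0=0,C_1,\dots$ satisfy $|C_{i-1}|+|C_i|\le\Delta$ for all $i$.*

**Algorithm 1** Ordering the sites

```
1: Put the positive and the negative numbers in two queues;  C ← 0
2: while both queues are nonempty do
3:     let s and −d be their first elements
4:     if d ≤ s then take −d if 2C − d ≥ −Δ, and otherwise take s
5:     else take s if 2C + s ≤ Δ, and otherwise take −d
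6:     remove the number taken, output it, and add it to C
7: end while
8: Output the remaining numbers
```

*Proof.* We have $|C|+|C+\delta|=\max(|\delta|,|2C+\delta|)$. So it suffices that $|2C+\delta|\le\Delta$ whenever Algorithm 1 outputs $\delta$ at partial sum $C$. Put $s=0$ or $d=0$ if the corresponding queue is empty. We maintain the invariant
$$-\Delta-s\ \le\ 2C\ \le\ \Delta+d,\tag{1}$$
which holds initially. Write $C'$ for the next partial sum. By symmetry there are three cases.

*Case 1: both queues are nonempty, $d\le s$, and $2C-d\ge-\Delta$.* We take $-d$. By (1), $|2C-d|\le\Delta$. Hence $-\Delta-s\le-\Delta-d\le2C'\le\Delta$, and (1) holds for any new value of $d$.

*Case 2: both queues are nonempty, $d\le s$, and $2C-d<-\Delta$.* We take $s$. Then $-\Delta\le2C+s<d+s-\Delta\le\Delta$. Hence $-\Delta\le2C'<d+2s-\Delta\le\Delta+d$, and (1) holds for any new value of $s$.

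*Case 3: only negative numbers remain.* The total is zero, so $C\ge d$. By (1), $0\le2C-d\le\Delta$, and $0\le2C'\le\Delta$. □

**Lemma 6. (Two Messages)** *Suppose that an exact instance satisfies $|\delta_v|\le\Delta$ and $\delta_v\ge\Delta-2\mu$ for every site $v$. Then a schedule of length at most $2\alpha+\beta\Delta$ can be found in linear time. It has at most $N-1$ messages, and at most two at each processor.*

*Proof.* Order the sites $v_1,\dots,v_N$ by Lemma 5. Message $i$ carries $|C_i|$ items between $v_i$ and $v_{i+1}$. It goes to $v_{i+1}$ if $C_i>0$, goes to $v_i$ if $C_i<0$, and is omitted if $C_i=0$. The net outflow of $v_i$ is $C_i-C_{i-1}=\delta_{v_i}$, as required.

Start the odd-numbered messages at time $0$, and let the even-numbered ones end at time $2\alpha+\beta\Delta$. Every traffic is at most $\Delta$, so the two messages at a site do not overlap. The total sent by $v$ is at most
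$$(\Delta+\delta_v)/2\ \le\ \mu+\delta_v=\ell_v .$$
Thus every sender can fill its messages from its initial load. □

The second hypothesis follows from the first when $\Delta\le\mu$. We will need the larger values of $\Delta$ in [Section 4].

### 3.3 Solving Moderate Instances

To reach the optimum, it remains to decide which sites should have only one message. Call an integer $\theta\ge0$ *admissible* if

(a) $d_i\ge s_i$ for every $i$ with $s_i>\theta$, where $d_i=0$ for $i>m$, and

(b) $\sum_i\min(s_i,\theta)\le\sum_j\min(d_j,\theta)$.

Let $\theta^*$ be the least admissible integer. In a moderate instance $\mu$ is admissible, so $\theta^*\le\mu$.

**Theorem 7.** *For every moderate instance,*
$$T^*=\begin{cases}\alpha+\beta s_1&\text{if }\theta^*=0,\\ \max(\alpha+\beta s_1,\ 2\alpha+\beta\theta^*)&\text{if }\theta^*>0.\end{cases}$$
*An optimal schedule with at most $N-1$ messages, and at most two at each processor, can be found in $O(N\log N)$ operations.*

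*Proof.* Take any schedule. Its length is at least $\alpha+\beta s_1$. Let $\theta$ be the largest traffic of a processor with two or more messages, or $0$ if there is none. If $\theta>0$, the length is also at least $2\alpha+\beta\theta$. For the lower bound it therefore suffices to show that $\theta$ is admissible.

A processor with traffic above $\theta$ has exactly one message, and so does the processor at the other end. Call such a message *isolated*. Its receiver is a destination whose capacity is at least the size of the message. If $s_i>\theta$, each of the $i$ largest sources sends an isolated message of at least $s_i$ items. The receivers are distinct, which proves (a).

The two ends of an isolated message contribute at most $\theta$ to the left side of (b), and at least $\theta$ to the right side. The remaining processors communicate only among themselves, and have traffic at most $\theta$. Their destinations must absorb all of their supplies, and destination $j$ gains at most $\min(d_j,\theta)$. This proves (b).

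For the upper bound, let each source $i$ with $s_i>\theta^*$ send its supply to destination $i$, as (a) permits. Each such source and destination contribute $\theta^*$ to their sides of (b). So the remaining supplies total at most the sum of $\min(d_j,\theta^*)$ over the remaining destinations. Pad these destinations to obtain an exact instance with all imbalances at most $\theta^*$ in absolute value. Apply Lemma 6 with $\Delta=\theta^*$, and then Proposition 1. If $\theta^*=0$, no source remains and this step is not needed.

Finally, (a) holds precisely when $\theta$ is at least every $s_i$ with $s_i>d_i$. Both sides of (b) are linear between consecutive values in the sorted list of supplies and capacities. One scan of that list therefore finds $\theta^*$. □

### 3.4 Matching Pairs

For exact moderate instances, minimizing time never conflicts with minimizing messages. As in [9], a *pair* is a source and a destination with equal supply and capacity.

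**Corollary 8.** *For an exact moderate instance, any direct plan can be converted in polynomial time into a schedule of length $T^*$ with no more messages. In particular, some schedule minimizes both time and the number of messages.*

*Proof.* Choose a maximal collection of disjoint pairs. By the Pairs theorem [9, Theorem 6], the plan can be changed, without adding messages, so that each of these pairs is settled by one message. If no other sites remain, the length is $\alpha+\beta s_1$, which is optimal.

Otherwise let $\Delta$ be the largest absolute imbalance among the other sites. Apply Lemma 6 to each remaining connected component of the plan. This adds no messages and gives length at most $\max(\alpha+\beta s_1,\,2\alpha+\beta\Delta)$.

For any other schedule, define $\theta$ as in the proof of Theorem 7. In an exact instance, the ends of an isolated message form a pair, and every site with $|\delta_v|>\theta$ is such an end. So each value above $\theta$ occurs equally often as a supply and as a capacity. Hence $\theta\ge\Delta$, and our schedule is optimal. The last assertion follows from Proposition 2. □

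Starting from the plan of [14] or [5], we obtain for these instances, in polynomial time, optimal length together with at most $6/5+\varepsilon$ times the least number of messages.

## 4 Extending the Algorithm to Heavy Loads

The natural approach to a heavy load is to halve it repeatedly and then call Lemma 6. But the receivers need not be empty, so a round cannot always halve the largest load. We halve the *width* of an interval containing all the loads instead. To lose no transfer time, no message may be larger than the distance by which the top of the interval falls.

**Lemma 9. (Halving)** *Let $N\ge2$ processors have nonnegative integer loads with average $\mu$, all in $[U-2h,U]$, where $U\ge h\ge2\mu$ are integers. There is an integer $U'$ with $h\le U'\le U$ such that one round of simultaneous messages brings all loads into $[U'-h,U']$. The round has at most $N\mu/h$ messages, each of at most $U-U'$ items.*

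*Proof.* For $i\le N/2$, match the $i$-th largest load $p_i$ with the $i$-th smallest load $q_i$. More than half of the loads are at least $q_i$, so $q_i<2\mu\le h$. The same holds for the unmatched middle load when $N$ is odd.

Choose $k$ to maximize $p_k+q_k$, and put
$$U'=\max\big(h,\lceil(p_k+q_k)/2\rceil\big),\qquad a=U'-h,\qquad y_i=\max(0,\ p_i-U',\ a-q_i).\tag{2}$$
The processor with load $p_i$ sends $y_i$ items to its partner. Clearly $h\le U'\le U$, and $p_i+q_i\le2U'$ for all $i$.

We have $a\le q_k$. This is trivial if $a=0$, and otherwise follows from $p_k\le q_k+2h$. In particular, the middle load already lies in $[a,U']$, and $a<h$.

Suppose that $q_i<a$ for some $i$. Then $a>0$ and $i<k$, so $U'=\lceil(p_k+q_k)/2\rceil\le p_k\le p_i$. Also $2U'\le p_k+q_k+1\le U+h$, which says that $a\le U-U'$. We have shown that
$$q_i<a\quad\Longrightarrow\quad p_i\ge U'\ \text{ and }\ a-q_i\le U-U'.\tag{3}$$

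Since $p_i\le U$, (3) gives $y_i\le U-U'$. It also shows that every sender has load at least $U'\ge h$, so there are at most $N\mu/h$ senders.

The new load of the lighter partner is $\max(q_i,\ p_i+q_i-U',\ a)$, which lies in $[a,U']$. The new load of the heavier partner is $\min(p_i,\ U',\ p_i+q_i-a)$, which is at most $U'$. If $q_i\ge a$, all three terms are at least $a$. If $q_i<a$, then by (3) they are all at least $U'-a=h>a$. □

**Algorithm 2** Redistribution when $\ell_{\max}>2\mu$

```
1: Pad the destinations to make the instance exact
2: K ← ⌈log(ℓmax/μ)⌉;  U ← ℓmax
3: for j = K−1 down to 1 do
4:     perform the round (2) on the N sites, with h = 2^j μ
5:     U ← U′
6: end for
7: Apply Lemma 6 with Δ = U − μ to the processors still unbalanced
8: Remove the dummy items
```

**Theorem 10.** *For every instance with $\ell_{\max}>2\mu$,*
$$L\le T^*\le L+\alpha,\qquad\text{where }L=\beta(\ell_{\max}-\mu)+\alpha\lceil\log(\ell_{\max}/\mu)\rceil .$$
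*Algorithm 2 finds a schedule of length at most $L+\alpha$, with fewer than $2N$ messages, in $O(N\log N)$ operations.*

*Proof.* The lower bound is Proposition 3.

In the first round $h=2^{K-1}\mu<U\le2h$, so Lemma 9 applies. Its conclusion supplies the hypotheses for the next round. After the last round, where $h=2\mu$, all loads lie in $[U-2\mu,U]$ and $U\ge2\mu$. Thus $\Delta=U-\mu\ge\mu$, and the current imbalances satisfy
$$-\Delta\ \le\ \Delta-2\mu\ \le\ \delta_v\ \le\ \Delta .$$
So Lemma 6 applies at line 7.

A round takes at most $\alpha+\beta(U-U')$, and these terms telescope. With $U$ at its final value, the total length is at most
$$(K-1)\alpha+\beta(\ell_{\max}-U)+2\alpha+\beta(U-\mu)=L+\alpha .$$

The rounds use at most $N(2^{-1}+\dots+2^{-(K-1)})<N$ messages, and line 7 uses at most $N-1$. Since $\ell_{\max}\le N\mu$, there are at most $\log N$ rounds. We sort once, and after each round sort only the changed loads and merge them back. Fewer than $2N$ loads change over all rounds, which gives the running time. □

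The proof of Proposition 3 uses only that a processor sends one message at a time. Hence Theorem 10 remains true if processors may also send and receive simultaneously.

## 5 Trading Messages for Data Volume

The *volume* of a schedule is the total size of its messages. A direct plan has volume $W=\sum s_i$, whereas the schedule of Lemma 6 is only guaranteed volume at most $N\Delta/2$. We now determine how much a few more messages can help.

Consider an exact instance. List the $W$ surplus items by decreasing supply of their sources, and let $s(i)$ be the supply of the source of item $i$. Define $d(i)$ in the same way for the $W$ vacant places. The quantity
$$E=\sum_{i=1}^{W}\big|\log s(i)-\log d(i)\big|$$
measures how badly the sizes of the sources match those of the destinations.

**Theorem 11.** *Take an exact moderate instance and an integer $r\ge6$, and put $c=\lfloor r/2\rfloor-1$. Let $V_r$ be the least volume of a schedule with at most $r$ messages at each processor. Then*
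$$\max\Big(W,\ \frac{E}{4\log(r+1)}\Big)\ \le\ V_r\ \le\ W+\frac{E}{\log c}.$$
*In polynomial time we can find such a schedule with volume at most $13V_r$ and length at most $T^*+(r-1)\alpha+\beta$.*

*Proof.* *Lower bound.* Take such a schedule, of volume $V$. Clearly $V\ge W$. We use the standard dual function for transport on a line. Let $\varphi$ be a continuous piecewise linear function whose slope at $z$ is the sign of
$$g(z)=\#\{i:\log s(i)>z\}-\#\{i:\log d(i)>z\}.$$
Since both lists are sorted,
$$E=\int|g(z)|\,dz=\sum_i s_i\,\varphi(\log s_i)-\sum_j d_j\,\varphi(\log d_j).\tag{4}$$

At a processor $v$ that has messages, list its supply and the sizes of its incoming messages with a plus sign. List its capacity and the sizes of its outgoing messages with a minus sign. This gives at most $r+1$ positive numbers $x$ whose signed sum is zero. Let $M_v$ be their unsigned sum. The slopes of $\varphi$ lie in $[-1,1]$, so
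$$\sum\pm x\,\varphi(\log x)=\sum\pm x\big(\varphi(\log x)-\varphi(\log M_v)\big)\le\sum x\log\frac{M_v}{x}\le M_v\log(r+1).$$
The last step is the entropy bound for $r+1$ outcomes.

Now sum over $v$. The message terms cancel, leaving (4). Each $M_v$ is at most twice the traffic of $v$, so $\sum M_v\le4V$. Thus $E\le4V\log(r+1)$.

*The messages.* Assign item $i$ to place $i$. Every site corresponds to an interval of $\{1,\dots,W\}$, and the source and destination intervals that overlap are the edges of a forest. Call $u$ a *leaf of* $v$ if the interval of $u$ is properly contained in that of $v$. Then $u$ has no other neighbor, and $v$ is not itself a leaf of any site. Apart from its leaves, a site has at most two neighbors.

We rebuild the star formed by each $v$ and its leaves. Give each leaf $u$ the weight $|\delta_u|$, and let $z$ be their total weight. Starting from singletons, merge two groups whenever their combined weight is at most $z/c$. At the end any two groups together weigh more than $z/c$, so there are at most $2c-1$ groups. Choose a head in each group and join it to $v$ by an edge carrying the weight of the group. Then attach the rest of the group to its head recursively in the same way. All these edges point away from $v$ if $v$ is a source, and toward $v$ otherwise.

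The result is a forest of degree at most $2c+1\le r-1$. Put $\Delta=\max(s_1,d_1)\le\mu$. The head of a group with several members has traffic at most $2\Delta/c\le\Delta$, and all other traffics are unchanged. So no site receives more than $\mu$ items, and hence none sends more than its initial load.

A leaf $u$ placed at distance $j$ from $v$ contributes $j|\delta_u|$ to the volume, and $|\delta_u|\le|\delta_v|/c^{\,j-1}$. Each index $i$ in the interval of $u$ thus contributes at most $1+|\log s(i)-\log d(i)|/\log c$. Every other index contributes $1$. The volume is therefore at most $W+E/\log c$. Since $r+1\le2c+4\le c^3$, this is at most $13V_r$.

*The timing.* We use the wrap-around rule of McNaughton [11]. Take a circle of length $H=\beta\Delta+(r-1)\alpha$, and represent an edge carrying $x$ items by an arc of length $\alpha+\beta x$. Root each tree. Lay the arcs of a root consecutively from $0$, and the child arcs of any other site consecutively after its parent arc. Arcs at the same site do not overlap.

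Cut the circle at $0$. If $\beta=0$, all arcs start at multiples of $\alpha$ and none is cut. Otherwise, let a cut arc start at $H-t$. Send $y=\min(x,\lceil t/\beta\rceil)$ of its items at time $H-t$, finishing by $H+\alpha+\beta$. Send any others at time $0$. They need at most $\alpha+\beta x-t$, the length of the rest of the arc.

Each site has at most one cut arc, and so at most $r$ messages. Since $T^*\ge\alpha+\beta\Delta$, the length is as claimed. □

We always have $E\le2W\log N$. Indeed $|\log s(i)-\log d(i)|\le\log(W/s(i))+\log(W/d(i))$, and the entropy bound applies to each of the two sums. For exact moderate instances, then, $r$ messages per processor suffice to keep the volume within a factor $O(1+\log N/\log r)$ of that of a direct plan.

## 6 An Example Application

In the short wave radiation routine described in [9], the work items are the sunlit grid columns. Suppose that the processors own equal numbers of columns and that half of all columns are sunlit. Then no load exceeds twice the average, so the instance is moderate at every time-step and every resolution. Within our cost model, Theorem 7 gives the fastest possible redistribution. Each processor handles at most two messages, and since senders use only their initial loads, no column moves twice.

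The gain over direct plans can be arbitrarily large. Take one source with supply $m\ge2$ and $m$ destinations with capacity $1$, where $\mu\ge m$. The only direct plan has $m$ messages and takes time $m\alpha+\beta m$. Theorem 7 gives time $2\alpha+\beta m$ with the same number of messages.

Our bounds hold for any integer $\mu$ at or above the average, so they also decide how much balancing is worthwhile. Suppose that computation starts when the redistribution ends and takes time $\gamma$ per item. Try every integer $\mu$ from the average up to $\ell_{\max}$, and keep the schedule that minimizes its length plus $\gamma\mu$. The resulting total time is within $\alpha$ of the least possible.

## 7 Conclusions

### 7.1 Our contribution

We have determined the fastest redistribution of identical items on a fully connected one-port machine with linear message costs. The answer is exact when no load exceeds $2\mu$, and correct to within one start-up otherwise. Theorem 4 shows that both the threshold and the error are best possible for polynomial-time algorithms covering all $\alpha$ and $\beta$, unless $\mathcal P=\mathcal{NP}$.

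The objective that motivated the MMLRP thus turns out to be more tractable than the message count that replaced it. For exact moderate instances it can be optimized without adding a single message to any given plan. Its price is extra data movement, which Theorem 11 quantifies for those instances.

### 7.2 Open Questions

Our hardness proof takes $\beta=0$. Can $T^*$ be computed exactly for heavy loads when $\beta\ge\alpha$? Can the fastest *direct* plan be found to within a constant number of start-ups? What happens when processors have widely different target loads?

Like [9], we ignore contention inside the network, and we report no experiments. Measurements would show where on the trade-off of Theorem 11 a real machine performs best.
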